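# On the Szegő–Kolmogorov criterion and spectral gaps for pathwise prediction in $\ell_r$, $1\le r<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction of deterministic sequences by stable causal convolutions is studied, with the error measured in $\ell_r$, $1\le r<2$. It is shown that divergence of the logarithmic integral characterizes predictability among the sequences with $\sum|x(t)|(1+|t|)^\beta<\infty$ if and only if $\beta>1/r-1/2$. Below this threshold, a sequence can be unpredictable although its transform vanishes outside a set of arbitrarily small measure. It is also shown that a closed shift-invariant subspace of $\ell_r$ consists of predictable sequences if and only if their transforms vanish on a common arc. For $r=1$, these results give sharp conditions for predicting the output of a stable filter with an unknown bounded input, even when nonlinear predictors are allowed.

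## 1 Introduction

We study which degeneracies of the spectrum make a deterministic sequence predictable. For stationary processes and mean-square error, the Szegő–Kolmogorov theorem gives the answer: the error is zero exactly when the logarithm of the spectral density is not integrable. Dokuchaev (2012) defined pathwise $\ell_r$-predictability for $1\le r\le\infty$. He established it, with errors in $\ell_2$ and $\ell_\infty$, for band-limited and high-frequency sequences from $\ell_2$. Bounded sequences with degenerate spectrum were treated in Borichev *et al* (2017) and Dokuchaev (2023). Two questions remain. Is a whole arc of missing frequencies necessary? Does the logarithmic criterion survive outside Hilbert space?

The closest results concern invariant subspaces of the shift. Makarov (1984) proved the logarithmic criterion for infinitely smooth transforms. Makarov (1982) determined which zero sets force predictability in several spaces of smooth functions. Le Manach (2017) proved predictability in $\ell_r$, $1<r<2$, when the transform is Hölder continuous of order greater than $1/r-1/2$ and its zero set is a null set violating the Carleson condition. For two-sided translates, Lev and Olevskii (2011) showed that the zero set does not decide completeness in these spaces.

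The present paper answers both questions for $1\le r<2$. Above the exponent $1/r-1/2$, we prove the full logarithmic criterion, with an error bound and no assumption on the zero set. At and below this exponent, we construct counterexamples. For closed shift-invariant linear classes, we show that a missing arc is necessary: without one, the class contains sequences for which the zero forecast is almost optimal. We also answer a question from Remark 3.7 of Le Manach (2017).

## 2 Definitions

Throughout,
$$1\le r<2,\qquad \frac1r+\frac1q=1,\qquad s=\frac1r-\frac12=\frac12-\frac1q .$$
Let $\mathbb T$ be the unit circle, with normalized measure $\operatorname{mes}$. We write $\ell_p=\ell_p(\mathbb Z)$ and $(Sx)(t)=x(t-1)$, and we denote the unit impulse by $\delta_0$.

The transform of $x$ is $X(z)=\sum_t x(t)z^t$, that is, the Z-transform with $z$ replaced by $1/z$. We also write $X(\omega)$ for $X(e^{i\omega})$, and set $[X]_p=\|x\|_{\ell_p}$. Products of transforms stand for convolutions of sequences. Fourier coefficients of a function $g$ are denoted by $\widehat g(n)$.

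Let $C^\beta$, $0<\beta<1$, be the Hölder space on $\mathbb T$. Let $\ell_{1,\beta}$, $\beta\ge0$, be the space of sequences with $\sum|x(t)|(1+|t|)^\beta<\infty$. For $0<\beta<1$, their transforms belong to $C^\beta$. Set
$$\mathcal G(x)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|X(\omega)|\,d\omega\Big).$$
A sequence is *causal* if it vanishes for $t<0$, and *finite* if it has finite support.

**Definition 1.** The prediction error of $x\in\ell_r$ is
$$e_r(x)=\inf\{\|p*x\|_{\ell_r}:\ p\text{ is finite and causal},\ p(0)=1\}.$$
We call $x$ *$\ell_r$-predictable* if $e_r(x)=0$.

Here $(p*x)(t)$ is the error of a linear forecast of $x(t)$ from earlier values. Allowing all summable causal kernels gives the same infimum.

If $e_r(x)=0$, then the closed span of $x,Sx,S^2x,\dots$ contains all shifts of $x$, and hence $k*x$ for every $k\in\ell_1$. Thus convolution sums over the future can be approximated by sums over the past, as in Dokuchaev (2012). That paper also admits non-summable predicting kernels with bounded transfer functions. We exclude them, since they need not act on $\ell_r$ or $\ell_\infty$.

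Jensen's inequality gives
$$\mathcal G(x)\le e_r(x).\tag{1}$$
Szegő's theorem says that equality holds when $r$ is replaced by $2$. By the Hahn–Banach theorem,
$$e_r(x)=\max\{|(x*u)(0)|:\ \|u\|_{\ell_q}\le1,\ x*u\text{ is causal}\}.\tag{2}$$

**Definition 2.** An *invariant class* is a closed linear subspace $\mathcal X\subset\ell_r$ with $S\mathcal X=\mathcal X$. It *has a gap* if there is a nonempty open arc on which $X=0$ a.e. for every $x\in\mathcal X$.

## 3 The main results

### 3.1 Predictability of individual sequences

**Theorem 1.**

(i) *Let $s<\beta<1$ and $0<\eta<1-s/\beta$. If $X\in C^\beta$, then $x\in\ell_r$ and*
$$\mathcal G(x)\le e_r(x)\le C(r,\beta,\eta)\,\|X\|_{C^\beta}^{1-\eta}\,\mathcal G(x)^\eta .\tag{3}$$

(ii) *Let $0<\beta<s$ and $\varepsilon>0$. There is $x\in\ell_{1,\beta}$ such that $\operatorname{mes}\{X\ne0\}<\varepsilon$ and $e_r(x)>0$.*

(iii) *There is $x\in\ell_{1,s}$ such that $\mathcal G(x)=0$ and $e_r(x)>0$.*

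*Consequently, the equivalence $e_r(x)=0\Leftrightarrow\mathcal G(x)=0$ holds on $\ell_{1,\beta}$ if and only if $\beta>1/r-1/2$.*

Section 6 shows that (3) fails for $\eta>1-s/\beta$.

A sequence is *bicyclic* in $\ell_r$ if its shifts $S^nx$, $n\in\mathbb Z$, span a dense subspace. It is *cyclic* if those with $n\ge0$ do. The following statement answers the question of Le Manach mentioned above.

**Corollary 1.** *Let $1<r<2$. There are $x,y\in\ell_1$, both bicyclic in $\ell_r$, such that $X$ and $Y$ have the same one-point zero set, $\mathcal G(x)=\mathcal G(y)=0$, and $y$ is cyclic while $x$ is not.*

### 3.2 Predictability of invariant classes

**Theorem 2.** *Let $\mathcal X\subset\ell_r$ be an invariant class, and let $\varepsilon>0$.*

(i) *If $\mathcal X$ has a gap, then there is a finite causal $p$ with $p(0)=1$ such that $\|p*x\|_{\ell_r}\le\varepsilon\|x\|_{\ell_r}$ for all $x\in\mathcal X$.*

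(ii) *If $\mathcal X$ has no gap, then there is $x\in\mathcal X$ with $\|x\|_{\ell_r}=1$ and $e_r(x)>1-\varepsilon$.*

Part (i) is essentially known. Part (ii) holds although the predictor may depend on $x$. It is false in $\ell_2$, where any common zero set of positive measure ensures predictability.

## 4 On a model with bounded inputs

Let $x\in\ell_1$ be the impulse response of a filter. Suppose that the output $y=x*u$ is observed for $t<0$. If $u$ is standard Gaussian white noise, the optimal root-mean-square error in forecasting $y(0)$ is $\mathcal G(x)$.

Suppose instead that we only know $\|u\|_{\ell_\infty}\le1$. Let $R(x)$ be the infimum of the worst-case error over all forecasts, linear or not.

**Corollary 2.** *We have $R(x)=e_1(x)$. Moreover:*

(i) *The equivalence $R(x)=0\Leftrightarrow\mathcal G(x)=0$ holds on $\ell_{1,\beta}$ if and only if $\beta>1/2$.*

(ii) *Let $E\subset\mathbb T$ be closed. Then $R(x)=0$ for all $x\in\ell_1$ with $X|_E=0$ if and only if $E$ contains a nonempty open arc.*

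In particular, a stable filter can block all frequencies outside a set of arbitrarily small measure and still, for a suitable bounded input, produce an output that vanishes for $t<0$ but not at $t=0$.

## 5 Proofs

The letters $C,c$ denote positive constants that may change from line to line. We use the following classical facts; see Zygmund (1959).

* *Privalov.* Conjugation $\phi\mapsto\widetilde\phi$ is bounded on $C^\beta$ for $0<\beta<1$.
* *Bernstein–Szász.* Put $\Delta_hg(\omega)=g(\omega+h)-g(\omega)$. If $\gamma>s$, $\|g\|_{L_2}\le A$, and $\|\Delta_hg\|_{L_2}\le Ah^\gamma$ for $0<h\le1$, then $[g]_r\le CA$.
* *Van der Corput.* If $\Phi$ is real and $|\Phi''|\ge\lambda$ on an interval $I$, then $|\int_Ige^{i\Phi}|\le C\lambda^{-1/2}(\sup_I|g|+\operatorname{Var}_Ig)$.

### 5.1 Proof of Theorem 1(i)

As in Szegő's theorem and in Le Manach (2017), the predictors come from outer functions.

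By scaling, assume $|X|\le1$ and $|X(\omega)-X(t)|\le|\omega-t|^\beta$, with distances taken modulo $2\pi$. For $0<\delta<1$, set
$$w=\max(|X|,\delta),\qquad \phi=-\log w,\qquad a=\widehat\phi(0),\qquad Q=e^{\eta(\phi+i\widetilde\phi)}.$$
Then $Q\in C^\beta$ extends analytically to the disc, with value $e^{\eta a}$ at the origin.

Write $QX=Ye^{i\eta\widetilde\phi}$, where $Y=Xw^{-\eta}$. The map $\zeta\mapsto\zeta\max(|\zeta|,\delta)^{-\eta}$ is Hölder continuous of order $1-\eta$, uniformly in $\delta$. Hence $\|Y\|_{C^b}\le C$, where $b=\beta(1-\eta)>s$. Since $s\le1/2$, we can choose
$$s<\gamma<\min(b,\ b/2+1/4).$$

Fix $\omega$, and put
$$d=d(\omega)=(w(\omega)/2)^{1/\beta},\qquad T(\omega)=\int_{|t-\omega|\ge d/2}\frac{\phi(t)}{|t-\omega|^2}\,dt.$$
On $|t-\omega|\le d$ we have $w(t)\ge d^\beta$. Thus $0\le\phi\le\log(1/d)$ there, and the Hölder seminorm of $\phi$ there is at most $d^{-\beta}$.

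Let $\chi$ be the piecewise linear cutoff equal to $1$ for $|t-\omega|\le d/2$ and to $0$ for $|t-\omega|\ge d$. Apply Privalov's theorem to $\chi\phi$, and differentiate the conjugation kernel for $(1-\chi)\phi$. For $h\le d/4$, this gives
$$|\Delta_h\widetilde\phi(\omega)|\le C(h/d)^\beta\log(1/d)+ChT(\omega).$$
Since $|\Delta_he^{i\eta\widetilde\phi}|\le2$, it follows for all $0<h\le1$ that
$$|\Delta_he^{i\eta\widetilde\phi}|\le C(h/d)^\gamma\log(1/d)+C(hT)^\gamma .$$
Using $|Y|\le Cd^b$ and $b>\gamma$, we obtain
$$|\Delta_h(QX)|\le Ch^\gamma(1+d^bT^\gamma).$$

For $\kappa>1$, Fubini's theorem gives
$$\int d^\kappa T\,d\omega\le C\iint\phi(t)|t-\omega|^{\kappa-2}\,d\omega\,dt\le Ca.\tag{4}$$
If $\gamma\le1/2$, use (4) with $\kappa=b/\gamma$ and Jensen's inequality. If $\gamma>1/2$, use $T\le Cad^{-2}$ and (4) with $\kappa=2b+2-4\gamma$. In both cases,
$$\int d^{2b}T^{2\gamma}\,d\omega\le Ca^{2\gamma}.$$
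Also $|QX|\le1$, so the Bernstein–Szász inequality yields $[QX]_r\le C(1+a)$.

The Fejér means $Q_n$ of $Q$ are analytic polynomials with constant term $e^{\eta a}$. They converge to $Q$ in $C^\gamma$, so $[Q_nX-QX]_r\to0$. Therefore
$$e_r(x)\le C(1+a)e^{-\eta a}.$$
Applying this with a slightly larger admissible $\eta$ removes the factor $1+a$. Finally, $e^{-a}\to\mathcal G(x)$ as $\delta\to0$. Together with (1), this proves (3). $\Box$

### 5.2 Proof of Theorem 1(ii)–(iii)

By (2), we need a causal $f$ that can be divided by $x$ within $\ell_q$. We carry out the division by a Laplace integral.

**Lemma 1.** *Let $x\in\ell_1$, and let $f\in\ell_q$ be causal with $f(0)=1$. If $I=\int_0^\infty[e^{-\tau X}F]_q\,d\tau<\infty$, then $e_r(x)\ge1/I$.*

*Proof.* The integral $U=\int_0^\infty e^{-\tau X}F\,d\tau$ converges in the norm $[\cdot]_q$, and $[U]_q\le I$. We have
$$X\int_0^Te^{-\tau X}F\,d\tau=F-e^{-TX}F.$$
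The last term tends to zero along some sequence $T\to\infty$. Hence $x*u=f$, and (2) applies. $\Box$

We will take $X$ to be a sum, and $F$ a product, over increasing scales. Then $e^{-\tau X}F$ is also a product. To estimate it, define for an integer $D\ge1$
$$[g]_{q,D}=\sum_{l\in\mathbb Z}\big\|\widehat g\,\mathbb I_{[lD,(l+1)D)}\big\|_{\ell_q}.$$
For absolutely convergent Fourier series,
$$[g(z)h(z^D)]_q\le[g]_{q,D}[h]_q,\qquad [z^ng]_{q,D}\le2[g]_{q,D}.\tag{5}$$
Indeed, if $\widehat g$ lies in one block, the products $\widehat g(n)\widehat h(k)$ occupy distinct positions $n+Dk$. A shifted block meets at most two blocks.

Let
$$B(z)=\frac{z(2z-1)}{2-z},\qquad \Gamma_j(z)=1-\frac1{j^2}\sum_{n=1}^{j^2}z^{2n},\qquad \|g\|_\circ=\sum_k(1+|k|)^{1/2}|\widehat g(k)|.$$
Then $B(e^{i\omega})=e^{i\psi(\omega)}$, where
$$\psi'=1+\frac3{5-4\cos\omega}\in[4/3,4],\qquad |\psi''|\ge c|\sin\omega|.\tag{6}$$

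**Lemma 2.** *If $D>2j^2$, then*
$$[\Gamma_j\cdot g(B^D)]_{q,D}\le(1+j^{-2})|\widehat g(0)|+Cj^2D^{-s}\|g\|_\circ .$$

*Proof.* Fix $k\ne0$, and consider the Fourier coefficients of $(1-z^2)B^{kD}$. By (6) and van der Corput's lemma, the region $2^{-l-1}<|\sin\omega|\le2^{-l}$ contributes at most $C2^{-l}(|k|D2^{-l})^{-1/2}$ to each coefficient. Summing over $l\ge0$, we find that all coefficients are $O((|k|D)^{-1/2})$.

For $|n|>8|k|D$, the phase $kD\psi-n\omega$ has derivative at least $|n|/2$ in modulus. Two integrations by parts show that the $n$th coefficient is $O(n^{-2})$. The remaining indices meet $O(|k|)$ blocks. Hence
$$[(1-z^2)B^{kD}]_{q,D}\le C|k|^{1/2}D^{-s}.$$

The quotient $\Gamma_j/(1-z^2)$ is a polynomial with $[\Gamma_j/(1-z^2)]_1\le j^2$. By (5),
$$[\Gamma_jB^{kD}]_{q,D}\le Cj^2|k|^{1/2}D^{-s}.$$
Finally, $[\Gamma_j]_{q,D}=[\Gamma_j]_q\le[\Gamma_j]_2\le1+j^{-2}$. Expanding $g$ in its Fourier series completes the proof. $\Box$

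**Lemma 3.**

(a) *Let $0<\beta<1$ and $\varepsilon>0$. There are $x\in\ell_{1,\beta}$ and a causal $f\in\ell_q$ with $f(0)=1$ such that $X\ge0$, $\operatorname{mes}\{X\neq0\}<\varepsilon$, and*
$$[e^{-\tau X}F]_q\le\tau^{-s/\beta+o(1)}\quad\text{as }\tau\to\infty.$$

(b) *There are $x\in\ell_{1,s}$ and a causal $f\in\ell_q$ with $f(0)=1$ such that $\mathcal G(x)=0$ and $\int_0^\infty[e^{-\tau X}F]_q\,d\tau<\infty$.*

*Proof.* Fix a large integer $j_0$. For $j\ge j_0$, put
$$D_j=2^j,\qquad N_{j_0}=1,\qquad N_{j+1}=N_jD_j,\qquad a_j=N_j^{-\beta}D_j^{-3}.$$
In case (a), all indices are called *ordinary*. In case (b), take $\beta=s$, call the indices $j_k=j_0^{4^k}$, $k\ge1$, *special*, and call the others ordinary.

*Step 1: one scale.* Let $m_j=j^{-2}$ for ordinary $j$, and $m_j=\pi-j^{-5}/2$ for special $j$. Set
$$b_j(e^{i\alpha})=\max(m_j-|\alpha|,0),\qquad|\alpha|\le\pi.$$
We choose $g_j$ analytic near the closed disc, equal to $1$ at the origin, vanishing at $e^{\pm im_j}$, and satisfying $\|g_j\|_{C^2(\mathbb T)}\le j^C$.

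For ordinary $j$, let
$$g_j(z)=(1-2z\cos m_j+z^2)(1+c_jz),\qquad c_j=(1-I_1)/I_2,$$
where
$$I_n=\frac1\pi\int_{-m_j}^{m_j}(\cos\alpha-\cos m_j)\cos n\alpha\,d\alpha.$$
Both $I_1$ and $I_2$ are comparable to $m_j^3$, so $|c_j|\le Cj^6$. The arc $|\alpha|<m_j$ contributes $I_1+c_jI_2=1$ to the mean of $g_j$. Since that mean is $1$,
$$\int_{|\alpha|\ge m_j}g_j(e^{i\alpha})\,d\alpha=0.\tag{7}$$

For special $j$, put $n=j^5$ and
$$g_j(z)=(1-2z\cos m_j+z^2)V(z)^n,\qquad V(z)=\frac{1+z}{1+(1-1/n)z}.$$
On $\mathbb T$, we have $|V|^2\le(1-1/n)^{-1}$, $|V'|\le n$, and $|V''|\le2n^2$. On the arc $|\alpha|\ge m_j$, we have $|V|\le1/2$. Thus $\|g_j\|_{C^2}\le j^C$, and the $C^2$ norm of $g_j$ on that arc is at most $j^C2^{-j^5}$.

For $\lambda\ge0$, write $g_je^{-\lambda b_j}=v+v_\lambda$, where $v=g_j\mathbb I_{\{|\alpha|\ge m_j\}}$. Both terms are continuous and piecewise smooth. Two integrations by parts give $\|v\|_\circ\le j^C$. For special $j$, they give $\|v\|_\circ\le j^C2^{-j^5}$.

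On $|\alpha|<m_j$ we have $|g_j|\le j^Cb_j$. It follows that
$$\|v_\lambda\|_{L_1}\le j^C(1+\lambda)^{-2},\qquad \operatorname{Var}v_\lambda'\le j^C.$$
For the second bound, note that $|v_\lambda''|\le j^C(1+\lambda+\lambda^2b_j)e^{-\lambda b_j}$ on the smooth pieces. The jumps of $v_\lambda'$ at $0,\pm m_j$ are at most $j^C$. Hence $|\widehat v_\lambda(k)|\le j^C\min((1+\lambda)^{-2},k^{-2})$, and
$$\|v_\lambda\|_\circ\le j^C(1+\lambda)^{-1/2}.$$
Also, the mean of $g_je^{-\lambda b_j}$ differs from $1$ by at most $j^C\min(1,\lambda)$.

Define
$$\varphi_j=b_j(B^{D_j}),\qquad G_j=\Gamma_j\cdot g_j(B^{D_j}),\qquad \rho_j(\lambda)=[G_je^{-\lambda\varphi_j}]_{q,D_j}.$$
Lemma 2, (7), and the estimates above give
$$\rho_j(\lambda)\le1+Cj^{-2}+j^C\min(1,\lambda)\quad\text{for all }j,\tag{8}$$
$$\rho_j(\lambda)\le j^C(D_j^{-s}+\lambda^{-1/2})\quad\text{for all }j,\tag{9}$$
$$\rho_j(\lambda)\le j^C(2^{-j^5}+\lambda^{-1/2})\quad\text{for special }j.\tag{10}$$

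*Step 2: all scales.* Set
$$X(z)=\sum_{j\ge j_0}a_j\varphi_j(z^{N_j}),\qquad F(z)=\prod_{j\ge j_0}G_j(z^{N_j}).$$
We have $\operatorname{Var}\varphi_j'\le CD_j^2$, so $|\widehat\varphi_j(n)|\le CD_j^2(1+|n|)^{-2}$. Since $\beta<1$ and $\sum a_jN_j^\beta D_j^2<\infty$, we obtain $x\in\ell_{1,\beta}$.

Each $G_j$ is analytic with constant term $1$. Therefore the Taylor coefficients of the partial products stabilize, and define a causal $f$ with $f(0)=1$. By (5) and (8), the partial products are bounded in $[\cdot]_q$. Hence $f\in\ell_q$.

Apply (5) to the partial sums and products. The exponentials of the partial sums converge in $[\cdot]_1$, so we may pass to the limit coefficientwise. This gives
$$[e^{-\tau X}F]_q\le\liminf_{n\to\infty}\prod_{j=j_0}^n\rho_j(\tau a_j).$$

The numbers $\tau_J=D_J/a_J$ increase to infinity. Let $\tau_J\le\tau\le\tau_{J+1}$, with $J$ large.

* If $j\le J$, then $\tau a_j\ge D_j$, and (9) gives $\rho_j(\tau a_j)\le j^CD_j^{-s}$.
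* If $J<j\le2J$, then (8) gives $\rho_j(\tau a_j)\le j^C$.
* If $j>2J$, then $\tau a_j\le2^{j-\beta j(j-1)/4}$. By (8), the product over these indices is bounded.

Since $\tau=N_J^\beta e^{O(J)}$, we conclude that
$$[e^{-\tau X}F]_q\le\tau^{-s/\beta}e^{CJ\log J}.\tag{11}$$
Here $\log\tau\ge cJ^2$, which proves the decay claimed in (a).

A finite Blaschke product vanishing at the origin preserves $\operatorname{mes}$, because all its nonzero integer powers have mean zero. Thus, in case (a),
$$\operatorname{mes}\{X\ne0\}\le\sum_{j\ge j_0}m_j/\pi<\varepsilon$$
for large $j_0$. This proves (a).

*Step 3: integrability in case (b).* For large $J$, choose a special $j$ with $2j\le J<2j^4$. Then
$$\tau a_j\ge(N_J/N_j)^s\ge e^{cJ^2},\qquad j^5\ge cJ^{5/4}.$$
Using (10) for this one factor improves (11) to
$$[e^{-\tau X}F]_q\le\tau^{-1}\exp(CJ\log J-cJ^{5/4}).$$
Since $\log(\tau_{J+1}/\tau_J)=O(J)$, the integral converges.

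*Step 4: divergence of the logarithmic integral in case (b).* Let $E_j$ be the common zero set of the functions $\varphi_i(z^{N_i})$, $j_0\le i\le j$, and let $E_{j_0-1}=\mathbb T$.

Divide $\mathbb T$ into $2N_{j+1}$ arcs on each of which $D_j\psi(N_j\omega)$ increases by $2\pi$. By (6), each has measure at most $1/N_{j+1}$. Also by (6), $\varphi_j(z^{N_j})$ vanishes on at least a fraction $\theta_j$ of each arc, where
$$\theta_j=1-j^{-2}\quad\text{for ordinary }j,\qquad \theta_j=(6\pi j^5)^{-1}\quad\text{for special }j.$$
The set $E_{j-1}$ has at most $8N_j$ boundary points. Discarding the arcs that meet them gives
$$\operatorname{mes}E_j\ge\theta_j(\operatorname{mes}E_{j-1}-16\cdot2^{-j}).\tag{12}$$

Put $p_j=\prod_{i=j_0}^j\theta_i$. For large $j_0$, special indices satisfy $\theta_j\ge j^{-21/4}$. Moreover, $j_1\cdots j_k\le j_k^{4/3}$. Hence $p_j\ge j_k^{-7}/2$ for $j_k\le j<j_{k+1}$, and $p_j\ge1/2$ for $j<j_1$. Dividing (12) by $p_j$ and summing, we obtain, for large $j_0$,
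$$\frac{\operatorname{mes}E_j}{p_j}\ge1-32\sum_{i\ge j_0}i^72^{-i}\ge\frac12 .$$

Take $J=j_{k+1}-1$. Then $\operatorname{mes}E_J\ge j_k^{-7}/4$. For large $k$, on $E_J$ we have
$$0\le X\le CN_{J+1}^{-s}\le\exp(-cj_k^8).$$
Since $X$ is bounded, $\int\log X\,d\omega\le C-cj_k$. Letting $k\to\infty$ gives $\mathcal G(x)=0$. $\Box$

Lemma 1 and Lemma 3(a) with $\beta<s$ prove Theorem 1(ii). Lemma 1 and Lemma 3(b) prove Theorem 1(iii). $\Box$

### 5.3 Proof of Theorem 2

For (i), we use the argument of Borichev *et al* (2017). Choose a smooth $\chi$, supported on a proper closed arc and equal to $1$ outside the gap. By Runge's theorem, there is a polynomial $P$ with constant term $1$ and $|P|\le1/2$ on that arc. For $x\in\mathcal X$,
$$[P^nX]_r\le[P^n\chi]_1[X]_r\le C\|P^n\chi\|_{C^1}[X]_r\le Cn2^{-n}[X]_r .$$
This proves (i).

Assume from now on that $\mathcal X$ has no gap. Write $\|k\|_{\rm op}$ for the norm of convolution by $k$ on $\ell_r$. Let $k_l(t)=\max(1-|t|/l,0)k(t)$ be the Fejér means of $k$.

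**Lemma 4.** *Let $k\in\ell_r$ and $\|k\|_{\rm op}<\infty$. If $\|k*x\|_{\ell_r}\le A\|x\|_{\ell_r}$ on $\mathcal X$, then $\|k_l\|_{\rm op}\le A$ for all $l\ge1$.*

Steps 2 and 3 below reproduce the method and the continuity property of multipliers due to Lebedev and Olevskii (1994, 2006). Restriction of multipliers to progressions goes back to de Leeuw (1965).

*Proof. Step 1: the class almost contains long wave packets.* Choose countably many $x_i\in\mathcal X$ such that $\Omega=\bigcup_i\{X_i\ne0\}$ meets every open arc in positive measure. Put
$$v_{L,\omega}(t)=L^{-1/r}e^{-i\omega t}\,\mathbb I_{\{0\le t<L\}}.$$
For $x\in\ell_r$, Parseval's identity and $r<2$ give
$$\int\|x*v_{L,\omega}\|_{\ell_r}^r\frac{d\omega}{2\pi}\le\sum_t\Big(\sum_n|x(n)|^2|v_{L,0}(t-n)|^2\Big)^{r/2}\le\|x\|_{\ell_r}^r .$$
Also $\|X\|_{L_r}\le\|x\|_{\ell_r}$. Therefore
$$\int\|x*v_{L,\omega}-X(\omega)v_{L,\omega}\|_{\ell_r}^r\,d\omega\to0\quad\text{as }L\to\infty,$$
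since this is immediate for finite $x$.

Along a subsequence of $L$, the integrand tends to zero at almost every $\omega$, simultaneously for $k$ and all $x_i$. Call such points *good*. At good points of $\Omega$, the distance from $v_{L,\omega}$ to $\mathcal X$ tends to zero.

Call $(\omega,\sigma)$ *admissible* if $\sigma/2\pi$ is irrational and all points $\omega+n\sigma$ are good. Almost every pair is admissible. For such a pair and a finite sequence $(c_n)$, apply $k$ to $\sum c_nv_{L,\omega+n\sigma}$. Equidistribution gives, in the limit,
$$\Big\|\sum c_nK(\omega+n\sigma)z^n\Big\|_{L_r}\le A'\Big\|\sum c_nz^n\Big\|_{L_r}\tag{13}$$
with $A'=\|k\|_{\rm op}$. If $\omega+n\sigma\in\Omega$ whenever $c_n\ne0$, we may take $A'=A$.

*Step 2: progressions.* For a measurable set $E$, let $E^*$ consist of the points whose every neighbourhood meets $E$ in positive measure. Call sets $(E_n)$, indexed by a finite set of integers, *compatible* if
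$$\{(\omega,\sigma):\ \omega+n\sigma\in E_n\text{ for all }n\}$$
has positive measure.

Compatibility is preserved when one set $E_n$ is replaced by a set $E$ with $E_n\subset E^*$. Indeed, the measure above equals $\int_{E_n}\Phi(\xi)\,d\xi$, where
$$\Phi(\xi)=\int\prod_{i\ne n}\mathbb I_{E_i}(\xi+(i-n)\sigma)\,d\sigma .$$
The function $\Phi$ is continuous, by continuity of translation in $L_1$. It is positive near some point of $E_n$, so $\int_E\Phi>0$.

Also, $(E,\dots,E)$ is compatible if $\operatorname{mes}E>0$. This holds because $\int\prod_n\mathbb I_E(\omega+n\sigma)\,d\omega$ is continuous in $\sigma$ and positive at $\sigma=0$.

*Step 3: continuity.* We claim that almost every $\omega$ has the following property: for each $\varepsilon>0$, $|K-K(\omega)|<\varepsilon$ a.e. in some neighbourhood of $\omega$.

Otherwise, there are $\zeta\in\{\pm1,\pm i\}$ and rationals $a<b$ such that
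$$E=\{\operatorname{Re}\zeta K<a\}\cap\{\operatorname{Re}\zeta K>b\}^*$$
has positive measure. Let $\epsilon_1,\dots,\epsilon_N$ be Rudin–Shapiro signs, so that $\|\sum\epsilon_nz^n\|_{L_\infty}\le C\sqrt N$. Start with $(E,\dots,E)$, and replace the $n$th set by $\{\operatorname{Re}\zeta K>b\}$ whenever $\epsilon_n=1$. Step 2 gives an admissible pair with
$$\epsilon_n\Big(\operatorname{Re}\zeta K(\omega+n\sigma)-\frac{a+b}2\Big)\ge\frac{b-a}2,\qquad1\le n\le N.$$
Summing, and using Parseval's identity and (13), we obtain
$$\frac{b-a}2N\le C\sqrt N\,\Big\|\sum_{n=1}^Nz^n\Big\|_{L_r}\le CN^{1/2+1/q}\log N.$$
This is impossible for large $N$, since $q>2$.

*Step 4: return to $\ell_r$.* For almost every $(\omega,\sigma)$, all points $\omega+n\sigma$ have the property of Step 3. Given a finite sequence $(c_n)$ and $\varepsilon>0$, choose open arcs $I_n\ni\omega+n\sigma$ on which $|K-K(\omega+n\sigma)|<\varepsilon$ a.e.

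These arcs are compatible. By Step 2, so are the sets $I_n\cap\Omega$. Thus (13) holds with $A'=A$ after each multiplier value is changed by less than $\varepsilon$. Letting $\varepsilon\to0$, we obtain (13) with $A'=A$ for almost every $(\omega,\sigma)$ and all finite $(c_n)$.

Fix $\sigma$, with $\sigma/2\pi$ irrational, for which this holds for almost every $\omega$. Average in $\omega$ against the Fejér kernel. It follows that the operator
$$g\mapsto\sum_tk_l(t)g(\cdot+t\sigma)$$
has norm at most $A$ on $L_r(\mathbb T)$.

For a finite sequence $y$, test this operator on $g(\alpha)=\sum_ny(n)\mathbb I_{[0,\delta]}(\alpha+n\sigma)$. For small $\delta$, all the arcs involved are disjoint. Hence $\|k_l*y\|_{\ell_r}\le A\|y\|_{\ell_r}$. $\Box$

We now solve $x*u=\delta_0$ on $t\le0$, with $x\in\mathcal X$, by successive approximation in the manner of Brown (1978). Define a seminorm on $\ell_r$ by
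$$\|y\|_*=\sup\{|(k*y)(0)|:\ k\text{ is finite and causal},\ \|k\|_{\rm op}\le1\}.$$
Since $\|k\|_{\ell_r}\le\|k\|_{\rm op}$, for $x,y\in\ell_r$ and finite $u$ we have
$$\sup_{t\le0}|y(t)|\le\|y\|_*\le\|y\,\mathbb I_{\{t\le0\}}\|_{\ell_q},\qquad\|x*u\|_*\le\|x\|_{\ell_r}\|u\|_{\ell_q}.\tag{14}$$
An *$a$-pair* is a pair $(x,u)$ with $x\in\mathcal X$, $u$ finite, $\|x\|_{\ell_r}<a^{1/r}$, and $\|u\|_{\ell_q}<a^{1/q}$. Here $a^{1/\infty}=1$.

**Lemma 5.** *Let $(x,u)$ be an $a$-pair, let $(y,v)$ be a $b$-pair, and let $\varepsilon>0$. There is a $b$-pair $(x',u')$ such that $(x+x',u+u')$ is an $(a+b)$-pair and*
$$\|(x+x')*(u+u')-x*u-y*v\|_*<\varepsilon.$$

*Proof.* Set
$$x'=n^{-1/r}\sum_{j=1}^nS^{-L2^j}y,\qquad u'=n^{-1/q}\sum_{j=1}^nS^{L2^j}v.$$
For fixed $n$ and $L\to\infty$, the summands become asymptotically disjoint from each other and from $x$ and $u$. This gives the norm conditions.

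The restriction of $x*u'$ to $t\le0$ tends to zero in $\ell_q$. The differences $2^j-2^i$, $i\ne j$, are distinct. Therefore
$$\|x'*u\|_{\ell_q}\to n^{1/q-1/r}\|y*u\|_{\ell_q},\qquad \|x'*u'-y*v\|_{\ell_q}\to\frac{(n^2-n)^{1/q}}n\|y*v\|_{\ell_q}.$$
Both limits tend to zero as $n\to\infty$, since $r<2<q$. Choose $n$, then $L$, and use (14). $\Box$

**Lemma 6.** *If $y\in\ell_r$ and $\|y\|_*<a$, then $y$ is a $\|\cdot\|_*$-limit of products $x*u$ of $a$-pairs.*

*Proof.* Let $\mathcal C$ be the closure of the set of these products. It is balanced. It is convex by Lemma 5, because $\theta\,x*u=(\theta^{1/r}x)*(\theta^{1/q}u)$ for $0<\theta<1$.

If $y\notin\mathcal C$, there is a $\|\cdot\|_*$-continuous linear functional $\Lambda$ with $|\Lambda|\le1$ on $\mathcal C$ and $|\Lambda(y)|>1$. By (14), $\Lambda(w)=(k*w)(0)$ for a causal $k\in\ell_r$ with $\|k\|_{\rm op}<\infty$. For $q=\infty$, this uses $c_0^*=\ell_1$.

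The bound on $\mathcal C$ gives $\|k*x\|_{\ell_r}\le a^{-1}\|x\|_{\ell_r}$ on $\mathcal X$. By Lemma 4,
$$|\Lambda(y)|=\lim_l|(k_l*y)(0)|\le a^{-1}\|y\|_*<1,$$
a contradiction. $\Box$

*Proof of Theorem 2(ii).* We have $\|\delta_0\|_*=1$. By Lemma 6, there is a $(1+\varepsilon/2)$-pair $(x_1,u_1)$ with $\|\delta_0-x_1*u_1\|_*<\varepsilon/4$.

Suppose that $\|\delta_0-x_n*u_n\|_*<\varepsilon2^{-n-1}$. Approximate this residual by the product of an $\varepsilon2^{-n-1}$-pair, and add that pair using Lemma 5. We obtain $(x_{n+1},u_{n+1})$ with
$$\|\delta_0-x_{n+1}*u_{n+1}\|_*<\varepsilon2^{-n-2},\qquad \|x_{n+1}-x_n\|_{\ell_r}^r<\varepsilon2^{-n-1}.$$
All the pairs $(x_n,u_n)$ are $(1+\varepsilon)$-pairs.

Thus $x_n$ converges in norm to some $x\in\mathcal X$, and a subsequence of $u_n$ converges weak-$*$ to some $u\in\ell_q$. By (14), $x*u=\delta_0$ on $t\le0$. Moreover, $\|x\|_{\ell_r}\|u\|_{\ell_q}\le1+\varepsilon$. By (2), $e_r(x)\ge\|x\|_{\ell_r}/(1+\varepsilon)$. Normalizing $x$ completes the proof. $\Box$

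### 5.4 Proofs of the corollaries

*Proof of Corollary 1.* Take $X_0$ and $F$ from Lemma 3(a), with $\beta<s$ and $\varepsilon<1$. Let $z_0$ be a density point of $E=\{X_0=0\}$. Set
$$Y(z)=\exp(-1/|z-z_0|),\qquad X=X_0+Y.$$
Both functions vanish exactly at $z_0$. The integral of $|z-z_0|^{-1}$ over $E$ diverges, so $\mathcal G(x)=\mathcal G(y)=0$.

If $u\in\ell_q$ and $x*u=0$ or $y*u=0$, then the distribution $U$ is supported at $z_0$, by Wiener's local inversion lemma. Since $q<\infty$, this forces $u=0$. Hence both sequences are bicyclic.

The function $Y$ is smooth, so $e_r(y)=0$ by Theorem 1(i). Thus $y$ is cyclic.

Finally, $|dY/d\omega|\le Y\log^2Y$, which gives
$$[e^{-\tau Y}]_1\le C\|e^{-\tau Y}\|_{C^1}\le C\log^2(2+\tau).$$
Hence $[e^{-\tau X}F]_q\le\tau^{-s/\beta+o(1)}$. By Lemma 1, $e_r(x)>0$, so $x$ is not cyclic. $\Box$

*Proof of Corollary 2.* Linear forecasts give $R(x)\le e_1(x)$. If $u$ is extremal in (2), the inputs $\pm u$ produce the same observations, while the outputs at $t=0$ differ by $2e_1(x)$ in modulus. Hence $R(x)\ge e_1(x)$.

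Part (i) now follows from Theorem 1. Part (ii) follows from Theorem 2, applied to $\{x\in\ell_1:X|_E=0\}$. This class contains all sequences with smooth transforms supported off $E$, so it has a gap exactly when $E$ contains an open arc. $\Box$

## 6 On the prediction error generated by a small spectral floor

Let us show that the exponent in (3) cannot exceed $1-s/\beta$. Let $s<\beta<1$, and take $x$ and $f$ from Lemma 3(a). For $0<\nu<1$, put $x_\nu=x+\nu\delta_0$.

The functions $X_\nu=X+\nu$ are bounded in $C^\beta$, and they equal $\nu$ on a set of measure greater than $1-\varepsilon$. Hence
$$\mathcal G(x_\nu)\le C\nu^{1-\varepsilon}.$$
For $0<\kappa<s/\beta$, Lemma 3(a) gives
$$\int_0^\infty[e^{-\tau X_\nu}F]_q\,d\tau\le C\int_0^\infty e^{-\nu\tau}\tau^{-\kappa}\,d\tau\le C\nu^{\kappa-1}.$$
By Lemma 1, $e_r(x_\nu)\ge c\nu^{1-\kappa}$.

If $\eta>1-s/\beta$, choose $\kappa$ and $\varepsilon$ so that $1-\kappa<\eta(1-\varepsilon)$. Then $e_r(x_\nu)/\mathcal G(x_\nu)^\eta\to\infty$ as $\nu\to0$. Thus (3) fails, even on a bounded subset of $\ell_{1,\beta}$.

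## 7 Concluding remarks

* The sequences in Theorem 1(ii)–(iii) are real and even, since the functions $\varphi_j(e^{i\omega})$ are real and even.
* In the terminology of Makarov (1982), Corollary 2(ii) says that the sets of simple invariance for the Wiener algebra are exactly the nowhere dense closed sets.
* We do not determine whether (3) holds with $\eta=1-s/\beta$, or whether an unpredictable sequence from $\ell_{1,s}$ can have a transform vanishing on a set of positive measure.
* The proof of Lemma 4 uses $r<2$. General invariant classes in $\ell_r$, $2<r<\infty$, are not covered.

## References

Borichev, A., Sodin, M., Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

Brown, S. W. (1978). Some invariant subspaces for subnormal operators. *Integral Equations Operator Theory* 1, 310–333.

de Leeuw, K. (1965). On $L_p$ multipliers. *Ann. of Math.* 81, 364–379.

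Dokuchaev, N. (2012). On predictors for band-limited and high-frequency time series. *Signal Processing* 92, 2571–2575.

Dokuchaev, N. (2023). Spectral representation of two-sided signals from $\ell_\infty$ and applications to signal processing. arXiv:2310.10316.

Lebedev, V., Olevskii, A. (1994). Idempotents of Fourier multiplier algebra. *Geom. Funct. Anal.* 4, 539–544.

Lebedev, V., Olevskii, A. (2006). $L^p$-Fourier multipliers with bounded powers. *Izv. Math.* 70, 549–585.

Le Manach, F. (2017). Cyclicity in $\ell^p$ spaces and zero sets of the Fourier transforms. arXiv:1707.09773.

Lev, N., Olevskii, A. (2011). Wiener's "closure of translates" problem and Piatetski-Shapiro's uniqueness phenomenon. *Ann. of Math.* 174, 519–541.

Makarov, N. G. (1982). Sets of simply-invariance. *Zap. Nauchn. Sem. LOMI* 107, 104–135.

Makarov, N. G. (1984). Invariant subspaces of the space $C^\infty$. *Math. USSR-Sb.* 47, 1–26.

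Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
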